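# Overlapping service areas and gradual transitions in mixed fleets with long routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous approximation models of fleet composition give each part of a city to one vehicle type, so the type changes abruptly where two costs cross. We test this prediction in the underlying routing problem. Customers form a Poisson process, and vehicle types differ in fixed cost, variable cost, capacity and access time. We work in a large-scale limit in which routes are long compared with the diameter of the sectors they serve. We show that the optimal cost is the integral of the value of a convex program. We then prove that if two cheapest types tie somewhere in the city and have different marginal costs of distance, every plan based on single-type territories exceeds the optimum by a fixed percentage. For two types, of which one is unrestricted and has the lower variable cost, the optimal share of deliveries is unique and is continuous in the location, the costs and the access time. The proof extends the Imry–Ma argument of statistical physics to systems in which each type must remain connected by a tour.

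**Keywords:** Fleet composition; City logistics; Access restrictions; Continuous approximation; Probabilistic analysis

## 1. Introduction

A carrier that can operate both electric and diesel vehicles must decide how to divide its deliveries between them. A city that limits the access time of diesel vehicles needs to know how this division will respond. Both questions concern the fleet size and mix vehicle routing problem of Golden et al. (1984), at a scale at which it cannot be solved exactly.

The usual remedy is continuous approximation (Daganzo, 1984). Jabali et al. (2012) and Nourinejad and Roorda (2017) apply it to fleet composition, and Franceschetti et al. (2017) add access restrictions. The latter authors find that restrictions can increase the number of diesel vehicles. They also find that mixed fleets are optimal only along a frontier between an all-electric and an all-diesel range of parameters, and usually save little. In all these models, the customers of a sector are served by a single vehicle. It is therefore unclear whether the frontier belongs to the routing problem or to the approximation.

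Rigorous asymptotic analyses have concentrated on one vehicle type (Beardwood et al., 1959; Haimovich and Rinnooy Kan, 1985; Rhee, 1994; Mathieu and Zhou, 2021). The closest work is that of Aldous and Krikun (2006). They prove that the limiting length of a shortest tour through a given fraction of random points is convex in that fraction. In our terms, their second vehicle type travels at no cost. Customer selection also appears in the fleet sizing model of Rojas et al. (2026). Convexity leaves open whether mixing two types can beat dividing the city between them, and whether the optimal mix can jump.

We answer these questions for Poisson customers, in the limit of many vehicles whose routes are long compared with their sectors. There are three contributions.

1. We determine the limiting optimal cost for any number of types, with capacities and access restrictions (Theorem 3.2).
2. We prove that territories lose a fixed percentage whenever two cheapest types tie and their marginal costs of distance differ, however slightly. This holds even if the territories are drawn after the customers are known (Theorem 3.3).
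3. For two types, of which one is unrestricted and has the lower variable cost, we prove that the optimal share is unique and continuous, and that every asymptotically optimal plan follows it (Theorem 3.4). The frontier is thus replaced by a band in which both types serve the same neighborhoods.

The last two results rest on a differentiability theorem (Theorem 3.1). Its mechanism is due to Imry and Ma (1975), and was made rigorous for spin systems by Aizenman and Wehr (1990). Our covering of the plane by squares of many sizes follows Dario et al. (2024). Those results require that a square can be reassigned at a cost proportional to its perimeter. This fails in routing, because the nearest tour of the desired type may be far away. We overcome the difficulty with a second argument, carried out along a line that all tours visit. Its accumulation of gains over scales is related to arguments of Binder (1983) and Ding and Wirth (2023) for the random field Ising model.

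Section 2 describes the model, Section 3 states the main results, and Section 4 draws consequences for access restrictions and fleet composition. Section 5 concludes and lists what remains open. The proofs are in the appendices.

## 2. Model

We first describe the routing problem and the plans based on territories. We then introduce the program that gives the limiting cost.

### 2.1. Problem setting

Let $R=[-W/2,W/2]\times[0,L]$. The service area is $nR$, with $n\to\infty$, and the depot is at the origin. Distances are measured in the Manhattan or the Euclidean norm, and $r_{\max}=\max_{x\in R}\|x\|$. The customers are the points in $nR$ of a Poisson process $X$ of unit intensity. Each has unit demand and service time $h\ge0$. Vehicles travel at unit speed.

There are $K$ vehicle types, with parameters $f_k>0$, $o_k\ge0$, $Q_k\in(0,\infty)$ and $T_k\in(0,\infty]$. A number $s=s_n$ sets the size of a route. A route of type $k$ starts and ends at the depot, and costs $sf_k$ plus $o_k$ times its length. It is feasible if

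- it serves at most $sQ_k$ customers;
- its travel and service times add up to at most $sT_k$;
- any two of its customers are within distance $\Delta=\Delta_n$.

A *plan* is a set of feasible routes that serves each customer once. The least cost of a plan is $\mathrm{OPT}_n$. Wages, and travel between an outside depot and the origin, can be absorbed into $o_k$ and $f_k$.

Throughout the paper we assume that $\Delta\le n(W+L)$ and

$$
n/s\to\kappa\in[0,\infty),\qquad \Delta/s\to0,\qquad \Delta^2/s\to\infty,\qquad T_1>2\kappa r_{\max}. \tag{1}
$$

The last condition ensures feasibility for large $n$. The fleet size is of order $n^2/s$, which tends to infinity.

Condition (1) covers two situations. If $\kappa=0$, routes are long compared with the service area. We may then take $\Delta=n(W+L)$, which places no restriction on the sectors. If $\kappa>0$, the trip from the depot is a substantial part of a route, and (1) requires each driver's sector to be small compared with the city. In both cases sectors may overlap.

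### 2.2. Partitioning policy

Fix a square grid of mesh $\omega_n$, where $\omega_n\to\infty$ and $\omega_n=o(n)$. The mesh may grow arbitrarily slowly. A plan is *territorial* if, in each cell, all customers are served by the same type. The type of a cell may depend on all customer locations.

Let $\operatorname{tsp}(Y)$ be the length of a shortest closed tour through a finite set $Y$. Let $\beta=\lim_{l\to\infty} l^{-2}\,\mathbb E\operatorname{tsp}(X\cap[0,l]^2)$ be the constant of Beardwood et al. (1959). For a location at distance $nr$ from the depot, put

$$
F_k(r)=f_k+2\kappa r\,o_k,\qquad D_k(r)=T_k-2\kappa r .
$$

In units of $s$, these are the cost of sending a vehicle there and the time it has left for deliveries. The classical approximation of the cost per customer with type $k$ is

$$
c_k(r)=F_k(r)\max\Big\{\frac1{Q_k},\frac{\beta+h}{D_k(r)}\Big\}+o_k\beta , \tag{2}
$$

with $c_k(r)=\infty$ if $D_k(r)\le0$. Choosing the cheapest type gives $z(r)=\min_k c_k(r)$.

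When $D_k(r)>0$, the *marginal cost of distance* $\partial_k(r)$ is the set of slopes of (2) with respect to $\beta$. It is $\{o_k\}$ if $(\beta+h)Q_k<D_k$, and $\{o_k+F_k/D_k\}$ if $(\beta+h)Q_k>D_k$. In the case of equality it is the closed interval between these two values.

### 2.3. Routing profiles

Suppose that several types share a neighborhood. Let $\theta_k$ be the share of customers served by type $k$, and $\lambda_k$ the distance it travels per unit area.

Formally, let $\theta$ be a probability vector and let $\lambda\in[0,\beta]^K$. We call $(\theta,\lambda)$ a *profile* if the following holds for every $\varepsilon>0$ and all sufficiently large $l$. Some rule, possibly randomized, partitions $X\cap[0,l]^2$ into classes $Y_1,\dots,Y_K$ with

$$
\big|\,l^{-2}\,\mathbb E|Y_k|-\theta_k\big|\le\varepsilon,\qquad l^{-2}\,\mathbb E\operatorname{tsp}(Y_k)\le\lambda_k+\varepsilon\qquad(k=1,\dots,K).
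$$

The set $\mathcal P$ of profiles depends only on $K$ and the norm. The *pure* profile of type $k$ has $\theta_k=1$, $\lambda_k=\beta$ and all other entries zero.

### 2.4. Convex formulation

Let $y_k$ be the number of type $k$ vehicles per $s$ customers. Define

$$
\begin{aligned}
c(r)=\min\ &\sum_{k=1}^K\big(F_k(r)\,y_k+o_k\lambda_k\big)\\
\text{subject to }\ &\theta_k\le Q_ky_k,\qquad \lambda_k+h\theta_k\le D_k(r)\,y_k\qquad(k=1,\dots,K),\\
&(\theta,\lambda)\in\mathcal P,\qquad y\ge0 .
\end{aligned} \tag{3}
$$

The time constraint is omitted when $T_k=\infty$. The pure profiles show that $c(r)\le z(r)$.

Multipliers $\mu,\nu\in\mathbb R_+^K$ are *admissible at $r$* if $\mu_kQ_k+\nu_kD_k(r)\le F_k(r)$ for all $k$. When $T_k=\infty$ we require $\nu_k=0$ and omit its term. The corresponding *admissible prices*, per customer and per unit of distance, are

$$
a_k=\mu_k+h\nu_k,\qquad b_k=o_k+\nu_k .
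$$

For any $a\in\mathbb R^K$ and $b\in\mathbb R_+^K$, let $\psi(a,b)=\min_{\mathcal P}\,(a\cdot\theta+b\cdot\lambda)$.

## 3. Analytical results

The notation is summarized in Appendix A. We begin with the problem in which prices replace the vehicle constraints.

### 3.1. Fixed prices

**Lemma 3.1.** *The set $\mathcal P$ is compact and convex. Every profile satisfies $\sum_k\lambda_k\ge\beta$ and $\lambda_k\ge\theta_k/4$ for all $k$. Moreover,*

$$
\psi(a,b)=\lim_{l\to\infty}l^{-2}\,\mathbb E\min\sum_k\big(a_k|Y_k|+b_k\operatorname{tsp}(Y_k)\big),
$$

*where the minimum is over the partitions of $X\cap[0,l]^2$.*

A concave function such as $\psi$ may have corners. At a corner, different profiles are optimal at once, and the optimal profile jumps as prices move. Our central result excludes the corners that arise from trading cost per customer against cost per unit of distance.

**Theorem 3.1.** *For every $K$, $a\in\mathbb R^K$ and $b\in\mathbb R_+^K$, the function $u\mapsto\psi(ua,b)$ is differentiable on $(0,\infty)$. Consequently, all profiles that minimize $a\cdot\theta+b\cdot\lambda$ have the same value of $a\cdot\theta$.*

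The intuition is as follows. A square of side $l$ holds about $tl$ extra customers with a probability that depends on $t$ but hardly on $l$. Distances in such a square are shorter, which favors types that are cheap per customer and expensive per unit of distance. The advantage is of order $tl$, whereas repairing the tours along the perimeter costs only order $l$. For large $t$, the square therefore has a definite preference. Such squares are rare at each scale, but almost every location lies in one at some scale.

### 3.2. Multiple vehicle types

The next lemma links prices to program (3).

**Lemma 3.2.** *Suppose that $D_1(r)>0$. Then $c(r)$ is the supremum of $\psi(a,b)$ over the prices admissible at $r$, and the supremum is attained if all $D_k(r)>0$. The value of (3) is continuous in $r$ and in all finite parameters. When these converge, optimal solutions remain bounded and their limit points are optimal.*

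**Theorem 3.2.** *Under (1), $n^{-2}\,\mathrm{OPT}_n\to\int_Rc(\|x\|)\,dx$ in mean, and hence in probability.*

We now compare this cost with that of territories. Unless one type attains $z$ throughout the city, continuity gives a distance at which two cheapest types tie.

**Theorem 3.3.** *Assume (1).*

*(a) For every $\varepsilon>0$, with probability tending to one, every territorial plan costs at least $n^2\big(\int_Rz(\|x\|)\,dx-\varepsilon\big)$.*

*(b) Suppose that for some $r_0\in[0,r_{\max}]$ and two types $j,k$,*

$$
c_j(r_0)=c_k(r_0)=z(r_0),\qquad \partial_j(r_0)\cap\partial_k(r_0)=\emptyset .
$$

*Then $c(r_0)<z(r_0)$. There is $\gamma>0$ such that, with probability tending to one, every territorial plan costs at least $(1+\gamma)\,\mathrm{OPT}_n$.*

*(c) If $K=2$, $c_1(r_0)=c_2(r_0)$ and $\partial_1(r_0)\cap\partial_2(r_0)\ne\emptyset$, then $c(r_0)=z(r_0)$.*

For two tied types, the classical formula is thus exact if and only if they have a common marginal cost of distance. The error in (b) cannot be blamed on a poor estimate of tour lengths, because (2) already uses the exact constant $\beta$.

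### 3.3. Two vehicle types

Let $K=2$, $T_1=\infty$ and $o_1\le o_2$. As in Franceschetti et al. (2017), type 1 may be thought of as electric and type 2 as diesel. We call a distance $r$ *degenerate* if $o_1=o_2$ and $F_1(r)/Q_1=F_2(r)/Q_2$. Fully loaded vehicles of the two types then have identical costs. If $o_1<o_2$, no distance is degenerate.

**Theorem 3.4.** *Assume (1), $K=2$, $T_1=\infty$ and $o_1\le o_2$.*

*(a) At every nondegenerate $r$, all optimal solutions of (3) have the same shares $\theta^*(r)$ and the same value $y_1^*(r)$. If $T_2=\infty$ or $o_1=0$, they also have the same value $y_2^*(r)$. At nondegenerate points, these quantities are jointly continuous in $r$ and in all finite parameters.*

*(b) Suppose that almost every $r\in[0,r_{\max}]$ is nondegenerate. Consider any plans whose cost, divided by $\mathrm{OPT}_n$, tends to one in probability. Let $Y_2$ be the set of customers they serve by type 2. Then, for every rectangle $R'\subset R$,*

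$$
n^{-2}\,|Y_2\cap nR'|\to\int_{R'}\theta_2^*(\|x\|)\,dx\quad\text{in probability.}
$$

*The number $V_k$ of type $k$ routes satisfies $sV_k/n^2\to\int_Ry_k^*(\|x\|)\,dx$ in probability for $k=1$, and also for $k=2$ if $T_2=\infty$ or $o_1=0$.*

## 4. Implications

We now return to the two questions that Franceschetti et al. (2017) studied numerically. Let $\alpha$ be the infimum of $\lambda_2/\theta_2$ over two-type profiles with $\theta_2>0$. It is the least distance per stop for a vehicle that may select its customers. By Lemma 3.1, $1/4\le\alpha\le\beta$.

### 4.1. Impact of city access restrictions

In the setting of Theorem 3.4, fix $r$ and suppose that $c_2(r)<c_1(r)$ when $T_2=\infty$. According to (2), diesel vehicles serve every customer at this distance until $T_2$ falls to

$$
T^z=2\kappa r+\frac{F_2(r)\,(\beta+h)}{c_1(r)-o_2\beta}.
$$

Their number is largest just above $T^z$, and it then drops to zero. The optimal fleet behaves differently.

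**Proposition 4.1.** *Under these assumptions there is a threshold $T^*$ with $2\kappa r<T^*<T^z$ such that $\theta_2^*(r)>0$ if and only if $T_2>T^*$. As $T_2$ decreases to $T^*$, both $\theta^*_2(r)$ and every optimal $y_2$ tend to zero. If $o_1=0$, then*

$$
T^*=2\kappa r+\frac{F_2(r)\,(\alpha+h)}{c_1(r)-o_2\alpha}.
$$

An access time set just below $T^z$, with the aim of removing diesel vehicles, therefore fails to remove them. The proposition also shows that $\alpha<\beta$.

### 4.2. Optimal fleet composition

In the setting of Theorem 3.4, suppose that $c_1(r_0)=c_2(r_0)$ at a nondegenerate $r_0$. If one pure profile were optimal, both would be, contrary to uniqueness. Hence $0<\theta_2^*(r_0)<1$. By continuity, the same holds on an open set of distances and parameters. This is true even when $\kappa=0$, where formula (2) attributes no benefit at all to a mixed fleet.

Without access restrictions, the benefit is nevertheless bounded independently of the number of types.

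**Proposition 4.2.** *If all $T_k=\infty$ and the norm is the Manhattan norm, then*

$$
\min_k\int_Rc_k(\|x\|)\,dx\ \le\ \frac43\int_Rz(\|x\|)\,dx\ \le\ \frac{4\beta}{3\alpha}\int_Rc(\|x\|)\,dx .
$$

The left side is the limiting cost of the best homogeneous fleet. The first inequality bounds the gain from territories, and the second bounds the further gain from overlapping service.

## 5. Conclusions

For Poisson customers and routes that are long compared with their sectors, the correct continuous approximation of a mixed fleet is program (3). At a tie between two cheapest types with different marginal costs of distance, it is strictly cheaper than the formula based on territories. For two types, of which one is unrestricted and has the lower variable cost, the optimal share moves continuously with location, costs and access time.

Several questions remain open. We have not computed $\mathcal P$ or the gap $\gamma$, which may be very small for similar vehicles. Our results therefore do not contradict the small savings reported in numerical studies. The case $\kappa>0$ with sectors as long as the city, which includes the strips of Franceschetti et al. (2017), lies outside (1). For three or more types, Theorem 3.1 determines one weighted sum of the shares rather than each share. Finally, we have not proved that the number of diesel vehicles is unique when $o_1>0$ and $T_2<\infty$.

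## Appendix A. Notations

| Symbol | Definition |
|---|---|
| $n,\ s,\ \Delta$ | scale of the city, scale of a route, largest sector diameter |
| $f_k,\ o_k,\ Q_k,\ T_k$ | fixed cost, variable cost, capacity and access time of type $k$ |
| $F_k(r),\ D_k(r)$ | cost of reaching distance $r$, and time left there |
| $\theta,\ \lambda,\ y$ | shares, local distances and vehicle numbers |
| $\mathcal P,\ \psi(a,b)$ | set of profiles, and least cost of a profile at prices $a,b$ |
| $c_k,\ z,\ c$ | cost per customer with type $k$, with territories, and at the optimum |
| $N(B)$ | number of points of $X$ in $B$ |

## Appendix B. Preliminary estimates

The estimates in this appendix are of a standard kind (Steele, 1997; Yukich, 1998). Squares are closed and parallel to the axes. Curves are polygonal, and a single point counts as a closed curve. The length of a curve *in* a square is its length in the interior, counted with multiplicity. Almost surely no customer lies on any grid line that we use.

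The function $\operatorname{tsp}$ is monotone under inclusion. For $Y$ in a square of side $l$, it satisfies the classical bound (Steele, 1997, Chapter 2)

$$
\operatorname{tsp}(Y)\le Cl\sqrt{|Y|}. \tag{B.1}
$$

The constants in (B.1) and in the next lemma are absolute.

**Lemma B.1.** *(i) Let $\Gamma$ be a connected finite union of segments, and take finitely many arcs with both ends on $\Gamma$. Some closed curve covers $\Gamma$ and the arcs, and its length is at most that of the arcs plus twice that of $\Gamma$.*

*(ii) Let a finite subset $Y$ of a square $B$ of side $l$ lie on $p\ge1$ closed curves, whose total length in $B$ is $\Lambda$. Then $\operatorname{tsp}(Y)\le\Lambda+Cl\sqrt p$.*

**Proof.** (i) Regard $\Gamma$ as a graph whose vertices include the ends of the arcs. For each arc, choose a path in $\Gamma$ between its ends. Take an edge of $\Gamma$ once if it lies on an odd number of these paths, and twice otherwise. Together with the arcs, this gives a connected multigraph with even degrees, which has an Euler circuit.

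(ii) The parts in $B$ of the curves that meet $\partial B$ are arcs with ends on $\partial B$. Merge them by (i), at an extra length of at most $8l$. Pick one point on the resulting curve and one on each curve contained in the interior of $B$. Join these points by a tour, use (B.1), and take shortcuts. ∎

Fix $a\in\mathbb R^K$ and $b\in\mathbb R^K_+$. For a nonempty set $I$ of types and $u>0$, define

$$
\Phi_I(Y;u)=\min\sum_{k\in I}\big(ua_k|Y_k|+b_k\operatorname{tsp}(Y_k)\big),
$$

where the minimum is over the partitions $(Y_k)_{k\in I}$ of $Y$. For a square $B$, write $\Phi_I(B;u)$ for $\Phi_I(X\cap B;u)$. We drop the index $I$ when it contains all types. In the next lemma and in Section C.2, $C$ denotes constants that depend only on $K$, $a$, $b$ and the norm.

**Lemma B.2.** *There are concave functions $g_I$ on $(0,\infty)$ with the following properties, for every square $B$ of side $l$.*

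*(i) If $l\ge1$ and $u\in[1/4,4]$, then $\mathbb E\,|\Phi_I(B;u)-l^2g_I(u)|\le Cl$.*

*(ii) If $m=\rho^2l^2$ is a positive integer and $\rho,u\in[1/2,2]$, then*

$$
\mathbb E\Big[\,\big|\Phi_I(B;u)-\rho\,l^2g_I(\rho u)\big|\ \Big|\ N(B)=m\Big]\le Cl .
$$

**Proof.** Adding a constant to all $a_k$ adds a multiple of $u|Y|$ to $\Phi_I$, and $\mathbb E|N(B)-l^2|\le l$. We may therefore assume that $a\ge0$. Giving a new point the type of its nearest neighbor shows that

$$
0\le\Phi_I(Y\cup\{x\};u)-\Phi_I(Y;u)\le C\big(1+\operatorname{dist}(x,Y)\big), \tag{B.2}
$$

where $\operatorname{dist}(x,\emptyset)=0$.

(i) Tile a square $B'$ of side $pl$ by $p^2$ squares $B_i$ of side $l$. Apply Lemma B.1(ii) in each $B_i$ to cut the tours of $B'$, and in $B'$ to join the tours of the $B_i$. This gives

$$
\Big|\Phi_I(B';u)-\sum_i\Phi_I(B_i;u)\Big|\le Cp^2l .
$$

Thus $\phi(l)=l^{-2}\,\mathbb E\Phi_I(B;u)$ satisfies $|\phi(pl)-\phi(l)|\le C/l$ for all integers $p\ge1$. Since $l^2\phi(l)$ is nondecreasing, the upper and lower limits of $\phi$ at infinity are both within $C/l$ of $\phi(l)$. Hence $\phi$ has a limit $g_I(u)$, and $|\phi(l)-g_I(u)|\le C/l$. This argument applies to every $u>0$, and $g_I$ is concave because $\Phi_I$ is concave in $u$.

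The Poincaré inequality for a unit Poisson process on $B$ states that

$$
\operatorname{Var}G(X)\le\int_B\mathbb E\big(G(X\cup\{x\})-G(X)\big)^2dx
$$

for square integrable $G$ (Last and Penrose, 2017, Theorem 18.7). For $x\in B$, the distance from $x$ to $X\cap B$ has a bounded second moment. By (B.2), $\operatorname{Var}\Phi_I(B;u)\le Cl^2$, and (i) follows.

(ii) Let $U_1,U_2,\dots$ be independent uniform points in a square of side $\sqrt m$, and let $N$ be an independent Poisson variable of mean $m$. By (B.2), adding $U_i$ to its predecessors raises $\Phi_I$ by at most $C(1+\sqrt{m/i})$ in expectation. For $j<m$ we have $\sum_{i=j+1}^m\sqrt{m/i}\le2(m-j)$. The values of $\Phi_I$ on the first $N$ and the first $m$ points therefore differ by at most $C\,\mathbb E|N-m|\le C\sqrt m$ in mean. So (i) also holds for $m$ uniform points in this square.

Given $N(B)=m$, the set $Y=X\cap B$ consists of $m$ uniform points. The dilated set $\rho Y$ lies in a square of side $\sqrt m$, and $\Phi_I(Y;u)=\rho^{-1}\Phi_I(\rho Y;\rho u)$. This proves (ii). ∎

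## Appendix C. Proofs

### C.1. Proof of Lemma 3.1

By its definition, $\mathcal P$ is closed and bounded. It is convex because two rules can be mixed at random. Lemma B.1(ii) with $p=K$ gives $\sum_k\lambda_k\ge\beta$.

The bound $\lambda_k\ge\theta_k/4$ is a standard first moment estimate. Consider sequences of $m+1$ distinct points of $X$ that start in $[0,l]^2$ and form a path of Manhattan length at most $0.36\,m$. Their expected number is

$$
l^2\,\frac{4^m(0.36\,m)^{2m}}{(2m)!}\le l^2(0.36\,e)^{2m}.
$$

Since $0.36\,e<1$, the sum over $m\ge l$ tends to zero. Also $0.36/\sqrt2>1/4$. So, in either norm and with probability tending to one, every $Y\subset X\cap[0,l]^2$ has $\operatorname{tsp}(Y)\ge(|Y|-l-1)/4$. The exceptional event contributes $o(l^2)$ to $\mathbb E|Y_k|$, and the bound follows.

The limit in the lemma is $g(1)$, by Lemma B.2. Every profile satisfies $a\cdot\theta+b\cdot\lambda\ge g(1)$.

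Conversely, take optimal partitions in squares of sides $l_j\to\infty$. Along a subsequence, their expected class sizes and tour lengths per unit area converge to some $(\theta,\lambda)$. This pair satisfies $a\cdot\theta+b\cdot\lambda=g(1)$, and $\lambda_k\le\beta$ by monotonicity. In a square of side $l\gg l_j$, use the $j$th rule in every complete tile of side $l_j$, and put the remaining customers in class 1. By Lemma B.1(ii) and (B.1), joining the tours adds at most $Cl^2/l_j+o(l^2)$ to each expected length. Hence $(\theta,\lambda)\in\mathcal P$. ∎

### C.2. Proof of Theorem 3.1

As before, we may assume that $a\ge0$. We have $\psi(ua,b)=g(u)$, and after rescaling $a$ it suffices to treat $u=1$. The second assertion follows from the first: a minimizing profile satisfies $g(u)\le u\,a\cdot\theta+b\cdot\lambda$ with equality at $u=1$, so $a\cdot\theta=g'(1)$.

Let $g_I^+$ and $g_I^-$ be the right and left derivatives of $g_I$ at 1. Then $0\le g_I^+\le g_I^-\le\max_ka_k$. Call $I$ *active* if $g_I(1)=g(1)$. The set of all types is active, and so is every superset of an active set. We shall prove that

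$$
g^-\le\max_{I\text{ active}}g_I^+,\qquad\min_{I\text{ active}}g_I^-\le g^+, \tag{C.1}
$$

$$
g_I^+\le g_{I'}^-\quad\text{for all active }I,I'. \tag{C.2}
$$

Together these give $g^-\le g^+$, which proves the theorem.

**Dense and sparse squares.** Take $t\ge1$ and integers $J\ge1$ and $q\ge3t$. Let $S=[0,M]^2$, where $M$ is a multiple of $q^J$. For $1\le j\le J$, the *squares of level $j$* are the cells in $S$ of the grid of mesh $q^j$. The constants $C$ do not depend on $t,J,q,M$.

For such a square $B$, of side $l$, put $\zeta(B)=(N(B)-l^2)/l$. Call $B$ *dense* if $t\le\zeta(B)\le2t$, and *sparse* if $t\le-\zeta(B)\le2t$. In both cases $\rho=\sqrt{N(B)}/l$ satisfies

$$
\frac12\le\rho\le2,\qquad\frac t{3l}\le|\rho-1|\le\frac{2t}l , \tag{C.3}
$$

and we define

$$
\xi(B)=\sum_I\sum_{u\in\{1,1/\rho\}}\big|\Phi_I(B;u)-\rho\,l^2g_I(\rho u)\big| .
$$

We use two facts.

*Fact 1.* Suppose that an event $\mathcal E$ is determined by $N(B)$ and $X\setminus B$, and implies that $B$ is dense or sparse. Then $\mathbb E[\xi(B)\mathbf 1_{\mathcal E}]\le Cl\Pr(\mathcal E)$. This follows from Lemma B.2(ii), because $X\cap B$ and $X\setminus B$ are independent.

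*Fact 2.* For nested squares $B_1\subset\dots\subset B_J$ of levels $1,\dots,J$, the joint law of the $\zeta(B_j)$ does not depend on their position. As $q\to\infty$, it tends to the law of independent standard normal variables. Indeed, the counts in the sets $B_j\setminus B_{j-1}$ are independent Poisson variables, and the contribution of $B_{j-1}$ to $\zeta(B_j)$ has variance $q^{-2}$.

Let $\pi_t>0$ be the probability that a standard normal variable lies in $[t,2t]$.

**Part (a): proof of (C.1).** Fix $t$ and $\varepsilon>0$. Choose $J$ with $(1-\pi_t)^J<\varepsilon$. By Fact 2, for all large $q$, a given point lies in no dense square with probability at most $\varepsilon$. Let $M\ge q^{2J}$ and $u_M=1-M^{-1/2}$.

Take an optimal partition for $\Phi(S;u_M)$, with a shortest tour $\sigma_k$ through each nonempty class $Y_k$. For a square $B\subset S$, put

$$
A(B)=\sum_ka_k|Y_k\cap B|,\qquad H(B)=A(B)+\sum_kb_k\,(\text{length of }\sigma_k\text{ in }B).
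$$

Using this partition at $u=1$ gives $\Phi(S;1)\le\Phi(S;u_M)+(1-u_M)A(S)$. By Lemma B.2(i) and concavity,

$$
M^{-2}\,\mathbb EA(S)\ge g^--CM^{-1/2}. \tag{C.4}
$$

*Local optimality.* Let $B$ have side $l$ and contain a customer. Let $I(B)$ be the set of types whose tours meet $B$. Lemma B.1(ii) gives

$$
\Phi_{I(B)}(B;u)\le H(B)+(u-1)A(B)+Cl\qquad(u>0). \tag{C.5}
$$

For a reverse bound, reassign the customers in $B$ optimally among the types of $I(B)$, at parameter $u_M$. For each such type, close up the arcs of $\sigma_k$ outside $B$ by Lemma B.1(i) with $\Gamma=\partial B$. Then attach the new tour inside $B$ by a doubled segment. The other tours are unchanged. Since the original solution was optimal,

$$
H(B)+(u_M-1)A(B)\le\Phi_{I(B)}(B;u_M)+Cl .
$$

If $B$ is dense or sparse, then $|u_M-1|N(B)\le4l$, and therefore

$$
H(B)\le\Phi_{I(B)}(B;1)+Cl . \tag{C.6}
$$

*Inactive squares are rare.* Call a square of level 1 *bad* if it has no customer or if $I(B)$ is inactive. For a nonempty square of level 1, (C.5) gives

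$$
H(B)\ge q^2g_{I(B)}(1)-Cq-\sum_I\big|\Phi_I(B;1)-q^2g_I(1)\big| .
$$

For an empty square, the same inequality holds with $g$ in place of $g_{I(B)}$. The last sum has expectation at most $Cq$.

On the other hand, $H(S)\le\Phi(S;1)+CM^{-1/2}N(S)$, so $\mathbb EH(S)\le M^2g(1)+CM^2/q$. There are finitely many inactive sets, and each has $g_I(1)>g(1)$. A square of level 1 is empty with probability $e^{-q^2}$. Summing over these squares, we conclude that the bad squares have expected total area at most $CM^2/q$.

*Covering.* Select the dense squares that lie in no dense square of a higher level. They have disjoint interiors, and the expected area that they leave uncovered is at most $\varepsilon M^2$. The event that $B$ is selected is determined by $N(B)$ and $X\setminus B$.

Let $B$ be selected and put $I=I(B)$. Combining (C.5) at $u=1/\rho$ with (C.6) gives

$$
(1-1/\rho)A(B)\le\rho\,l^2\big(g_I(\rho)-g_I(1)\big)+\xi(B)+Cl . \tag{C.7}
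$$

Divide by $1-1/\rho>0$. By concavity and (C.3),

$$
A(B)\le g_I^+N(B)+\frac{Cl}t\big(l+\xi(B)\big). \tag{C.8}
$$

By Fact 1, the last terms, summed over all selected squares, have expectation at most $CM^2/t$.

Let $U$ be the part of $S$ outside the selected squares with active $I(B)$. A selected square with inactive $I(B)$ consists of bad squares, because $B'\subset B$ implies $I(B')\subset I(B)$. Thus $U$ is a union of squares of level 1, with expected area at most $(\varepsilon+C/q)M^2$. Its number of customers exceeds its area by at most the sum of $|N(B)-q^2|$ over all squares of level 1. Hence $\mathbb EN(U)\le(\varepsilon+C/q)M^2$.

Now sum (C.8) over the selected squares with active $I(B)$, and charge $\max_ka_k$ to each customer in $U$. With (C.4), we obtain

$$
g^-\le\max_{I\text{ active}}g_I^++C\big(1/t+\varepsilon+1/q\big).
$$

Letting $q\to\infty$, then $\varepsilon\to0$ and $t\to\infty$, proves the first inequality of (C.1).

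For the second, use $u_M=1+M^{-1/2}$ and sparse squares. Then (C.4) becomes $M^{-2}\,\mathbb EA(S)\le g^++CM^{-1/2}$. Inequalities (C.5)–(C.7) and the bound on $\mathbb EN(U)$ are unchanged. Since $1-1/\rho<0$, (C.8) becomes

$$
A(B)\ge g_I^-N(B)-\frac{Cl}t\big(l+\xi(B)\big).
$$

Summing in the same way gives $g^+\ge\min_{I\text{ active}}g_I^-$.

**Part (b): proof of (C.2).** Suppose that $I$ and $I'$ are active and that $g_I^+-g_{I'}^-=2\delta>0$. By concavity, both one-sided derivatives of $g_I-g_{I'}$ at 1 are at least $2\delta$. Since $g_I(1)=g_{I'}(1)$,

$$
\frac{g_I(\rho)-g_{I'}(\rho)}{\rho-1}\ge\delta\qquad\text{for all }\rho\ne1\text{ close to }1. \tag{C.9}
$$

Dense squares therefore favor $I'$, and sparse squares favor $I$. We use this to build a solution that is too cheap.

*Free travel along the base.* Let $M=q^{J+1}$, and call the bottom edge of $S$ its *base*. A *base square* is $S$ itself, or a square of some level that rests on the base.

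Consider the variant of $\Phi_I(S;1)$ in which each type in $I$ has a closed curve containing both its customers and the base, and travel along the base is free. It has an optimal solution whose charged parts are segments between customers and vertical segments from customers to the base. Let $H_I(\cdot)$ be the measure that records the customer costs and charged travel costs of this solution. Almost surely it gives no mass to grid lines. Define $H_{I'}$ in the same way.

Every curve now meets every base square. The cutting and replacement arguments of Part (a) therefore apply with the whole set $I$, and likewise with $I'$. For every base square $B$ of side $l$, they give

$$
|H_I(B)-\Phi_I(B;1)|\le Cl,\qquad|H_{I'}(B)-\Phi_{I'}(B;1)|\le Cl . \tag{C.10}
$$

*Combining the two solutions.* Label the base squares from the largest to the smallest, starting with the label $I$ for $S$. A smaller base square receives the label $I'$ if it is dense, and $I$ if it is sparse. Otherwise it inherits the label of its parent, which is the next larger base square containing it.

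Call $B$ *switched* if its label, denoted $\mathrm{new}(B)$, differs from its parent's label, denoted $\mathrm{old}(B)$. This event is determined by $N(B)$ and $X\setminus B$. Given the parent's label, exactly one of the two conditions, dense or sparse, causes a switch. By Fact 2, the probability of a switch therefore tends to $\pi_t$ as $q\to\infty$.

Let $\Gamma$ be the union of $\partial S$ and the boundaries of the switched squares. It is connected, because all these squares rest on the base. Give each point of $S$ the label of the smallest base square containing it. This label is constant on each component of $S\setminus\Gamma$.

In each component, keep the assignment and the pieces of curves of the solution that bears its label. All retained pieces are arcs with both ends on $\Gamma$. Close them up by Lemma B.1(i), separately for each type. Accounting for the switches from the largest to the smallest, and writing $l_B$ for the side of $B$, we get

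$$
\Phi(S;1)\le H_I(S)+CM+\sum_{B\text{ switched}}\big(H_{\mathrm{new}(B)}(B)-H_{\mathrm{old}(B)}(B)+Cl_B\big).
$$

*The contradiction.* When $q$ is large compared with $t$, inequalities (C.3), (C.9) and (C.10) bound the term of $B$ by

$$
-\delta t\,l_B/6+\xi(B)+Cl_B .
$$

By Fact 1, we can fix $t$ so large that the expected contribution of $B$ is at most $-l_B\Pr(B\text{ is switched})$.

At each of the $J$ levels, the sides of the base squares add up to $M$. Since $I$ is active, $\mathbb EH_I(S)\le M^2g(1)+CM$. For every $J$ and all sufficiently large $q$, it follows that

$$
\mathbb E\Phi(S;1)\le M^2g(1)+CM-\tfrac12J\pi_tM .
$$

Lemma B.2(i) gives $\mathbb E\Phi(S;1)\ge M^2g(1)-CM$. For large $J$ these bounds are incompatible, which proves (C.2). ∎

### C.3. Proof of Lemma 3.2

Fix a profile. If $D_k>0$, the least feasible value of $y_k$ is

$$
y_k=\max\big\{\theta_k/Q_k,\ (\lambda_k+h\theta_k)/D_k\big\}. \tag{C.11}
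$$

Then $F_ky_k+o_k\lambda_k$ is the maximum of $a_k\theta_k+b_k\lambda_k$ over the compact set of admissible $(\mu_k,\nu_k)$.

If $D_k\le0$, feasibility means $\lambda_k=0$, which forces $\theta_k=0$ by Lemma 3.1. The corresponding supremum is zero in that case, and infinite otherwise.

Hence $c(r)=\min_{\mathcal P}\sup_{\mu,\nu}(a\cdot\theta+b\cdot\lambda)$. The function is continuous and affine in each argument, both sets are convex, and $\mathcal P$ is compact. The minimax theorem (Sion, 1958) allows us to exchange the two operations. If all $D_k>0$, the supremum is attained by compactness.

Now let the parameters converge, and take a profile that is optimal in the limit. Types with $\lambda_k>0$ have $D_k>0$, so (C.11) is continuous for them. For the other types, $y_k=0$ remains feasible. Thus $c$ is upper semicontinuous. Optimal values of $y$ stay bounded because $F_k\ge f_k>0$, and limits of feasible solutions are feasible. This gives lower semicontinuity and the last assertion. ∎

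The same proof applies when a linear function of $\theta$ is added to the objective of (3).

### C.4. Proof of Theorem 3.2

**Lower bound.** Fix finitely many pairwise disjoint closed squares $G\subset R$. For each, put $r_G=\min_{x\in G}\|x\|$ and choose prices $(a^G,b^G)$ admissible at $r_G$. If $\kappa=0$, choose the same multipliers for all $G$. Let $Y_k$ be the set of customers that a plan serves by type $k$. We claim that for any fixed $C_0$, uniformly over plans of cost at most $C_0n^2$,

$$
\text{cost}\ \ge\ \sum_G\sum_k\Big(a_k^G\,|Y_k\cap nG|+b_k^G\operatorname{tsp}(Y_k\cap nG)\Big)-o(n^2). \tag{C.12}
$$

Such a plan has $V=O(n^2/s)$ routes. Consider a route of type $k$ and length $\Lambda$ that visits $x_1,\dots,x_m$ in this order. Its *cycle* is the closed polygon $x_1\cdots x_mx_1$. The cycle has diameter at most $\Delta$, and we denote its length by $\Lambda'$.

If the cycle meets $nG$, then $\Lambda\ge2nr_G+\Lambda'-3\Delta$. With the multipliers of $G$, feasibility and admissibility give

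$$
\begin{aligned}
sf_k+o_k\Lambda&\ge sf_k+o_k\Lambda+\mu_k(m-sQ_k)+\nu_k(\Lambda+hm-sT_k)\\
&\ge s\big(F_k(r_G)-\mu_kQ_k-\nu_kD_k(r_G)\big)+a_k^Gm+b_k^G\Lambda'-o(s)\\
&\ge a_k^Gm+b_k^G\Lambda'-o(s).
\end{aligned}
$$

If $\kappa>0$, then $\Delta=o(n)$, so for large $n$ a cycle meets at most one square $nG$. If $\kappa=0$, all squares have the same prices. In both cases the cost of the route covers, up to $o(s)$, the price of its customers and of its cycle in all the squares $nG$.

Sum over the routes. In each $nG$, Lemma B.1(ii) joins the cycles of one type at an extra length $O(n\sqrt V)=o(n^2)$. This proves (C.12).

By Lemma B.2(i), the right side of (C.12) is at least $n^2\big(\sum_G|G|\,\psi(a^G,b^G)-o_P(1)\big)$. Here $|G|$ is the area of $G$, and $o_P(1)$ tends to zero in probability. Take small squares that cover almost all of $R$, with nearly optimal prices. Lemma 3.2 then gives $n^{-2}\,\mathrm{OPT}_n\ge\int_Rc-o_P(1)$.

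**Upper bound.** We use a dissection in the manner of Karp (1977). Fix $\varepsilon\in(0,1)$, and write $r^G=\max_{x\in G}\|x\|$. Choose disjoint squares $G\subset R$ that leave an area of at most $\varepsilon$ uncovered and satisfy $\sum_G|G|\,c(r^G)\le\int_Rc+\varepsilon$.

Consider one square $G$, and let $(\theta,\lambda,y)$ be optimal at $r^G$. Call a type *used* if $\theta_k>0$. A used type has $D_k(r^G)>0$, and both its constraints hold strictly with $y_k'=(1+\varepsilon)y_k$.

Let $C$ be the constant of Lemma B.1(ii). By the definition of a profile, we can fix a large $l$ and a rule for which

$$
\theta_k':=l^{-2}\,\mathbb E|Y_k|\le\theta_k+\varepsilon,\qquad\lambda_k':=l^{-2}\big(\mathbb E\operatorname{tsp}(Y_k)+Cl\big)\le\lambda_k+\varepsilon,
$$

and for which $(\theta'_k,\lambda'_k,y'_k)$ still satisfies both constraints strictly for every used type. Apply this rule independently in the cells of the grid of mesh $l$.

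For each used type $k$, group the cells into square blocks of area $(1+o(1))s/y_k'$, and keep the blocks contained in $nG$. Their diameter is $O(\sqrt s)=o(\Delta)$. By the weak law of large numbers and Lemma B.1(ii), the following holds in a given block with probability tending to one. Its class $k$ customers number at most $s\theta_k'/y_k'+o(s)$, and they have a tour of length at most $s\lambda_k'/y_k'+o(s)$.

When this happens, adding a round trip of length at most $2nr^G$ gives a feasible route. These routes cost in total at most

$$
n^2|G|\Big(\sum_{k\text{ used}}\big(F_k(r^G)y_k'+o_k\lambda_k'\big)+o(1)\Big)\le n^2|G|\big(c(r^G)+O(\varepsilon)+o(1)\big).
$$

Let $Z$ be the set of customers not yet served. They lie outside the squares $nG$, near their boundaries, in unused classes, or in blocks where the construction failed. By the Cauchy–Schwarz inequality, a block contributes $o(s)$ expected customers to the last group. Hence $\mathbb E|Z|\le O(\varepsilon n^2)+o(n^2)$.

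We serve $Z$ by type 1. Cover $nR$ by $O(n^2/\Delta^2)$ squares of side $\Delta/2$, and take a tour through the points of $Z$ in each. By (B.1) and the Cauchy–Schwarz inequality, these tours have total length $O(n\sqrt{|Z|})$.

Cut the tours greedily into paths with at most $\delta s$ customers and length at most $\delta s$. Since $T_1>2\kappa r_{\max}$, a small constant $\delta$, independent of $\varepsilon$, makes each path a feasible route of cost $O(s)$. The number of paths is $O\big(n^2/\Delta^2+(|Z|+n\sqrt{|Z|})/s\big)$. By (1), their expected cost is $O(\sqrt\varepsilon\,n^2)+o(n^2)$.

Letting $\varepsilon\to0$ gives $\limsup n^{-2}\,\mathbb E\,\mathrm{OPT}_n\le\int_Rc$. Together with the lower bound and $\mathrm{OPT}_n\ge0$, this gives convergence in mean. ∎

### C.5. Proof of Theorem 3.3

(a) It suffices to consider plans of cost at most $C_0n^2$, where $C_0=\int_Rz$. In (C.12), choose prices with $a_k^G+\beta b_k^G\ge z(r_G)$ for all $k$. This is possible because the admissible supremum of $a_k+\beta b_k$ is $c_k(r_G)$.

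Cut the tours in $nG$ along the territorial grid, using Lemma B.1(ii). Each cell $B\subset nG$ contributes at least

$$
\min_k\big(a_k^GN(B)+b_k^G\operatorname{tsp}(X\cap B)\big)-O(\omega_n).
$$

This bound does not depend on the plan. By Lemma B.2(i) with one type, $N(B)$ and $\operatorname{tsp}(X\cap B)$ are within $O(\omega_n)$ of $\omega_n^2$ and $\beta\omega_n^2$ in mean. The cells in $nG$ therefore contribute at least $n^2(|G|\,z(r_G)-o_P(1))$. Since $z$ is continuous, (a) follows.

(b) Consider program (3) at $r_0$ with only the types $j$ and $k$. Its value lies between $c(r_0)$ and $z(r_0)$. Suppose that it equals $z(r_0)$, so that both pure profiles are optimal.

Since $D_j,D_k>0$, Lemma 3.2 gives admissible prices with $\psi(a,b)=z(r_0)$. For $i\in\{j,k\}$,

$$
z(r_0)=\psi(a,b)\le a_i+\beta b_i\le c_i(r_0)=z(r_0).
$$

Thus both pure profiles minimize $a\cdot\theta+b\cdot\lambda$. Theorem 3.1 gives $a_j=a_k$, and hence $b_j=b_k$.

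The equality $a_i+\beta b_i=c_i(r_0)$ says that $(\mu_i,\nu_i)$ maximizes $\mu_i+(\beta+h)\nu_i$ over the admissible set. The values of $o_i+\nu_i$ at such maximizers form exactly $\partial_i(r_0)$. So $\partial_j(r_0)$ and $\partial_k(r_0)$ intersect, a contradiction.

Hence $c(r_0)<z(r_0)$. Both functions are continuous and $c\le z$, so $\int_Rc<\int_Rz$. The claim now follows from (a) and Theorem 3.2.

(c) Choose maximizers as above with $b_1=b_2$. Then $a_1=a_2$. Since $\lambda_1+\lambda_2\ge\beta$, we get $c(r_0)\ge\psi(a,b)=a_1+\beta b_1=z(r_0)$. ∎

### C.6. Proof of Theorem 3.4

(a) If $D_2(r)\le0$, every optimal solution has $\theta_2=y_2=0$. Otherwise Lemma 3.2 gives admissible prices $(a^*,b^*)$ with $\psi(a^*,b^*)=c(r)$, and every optimal profile minimizes $a^*\cdot\theta+b^*\cdot\lambda$.

Since $\psi$ is nondecreasing in $a$, we may assume that the admissibility constraints are tight. Then $a_1^*=F_1/Q_1$ and $b_1^*=o_1\le b_2^*$. There are three cases.

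- If $a_1^*\ne a_2^*$, Theorem 3.1 and $\theta_1+\theta_2=1$ determine $\theta$.
- If $a_1^*=a_2^*$ and $b_1^*<b_2^*$, a profile costs at least $a_1^*+\beta b_1^*+(b_2^*-b_1^*)\lambda_2$. Comparison with the pure profile of type 1 forces $\lambda_2=0$, and hence $\theta_2=0$.
- If $a_1^*=a_2^*$ and $b_1^*=b_2^*$, then $\nu_2=0$, $o_1=o_2$ and $F_1/Q_1=F_2/Q_2$. So $r$ is degenerate.

Thus at a nondegenerate $r$ all minimizers of $a^*\cdot\theta+b^*\cdot\lambda$ have the same shares. We have $y_1=\theta_1/Q_1$, and $y_2=\theta_2/Q_2$ if $T_2=\infty$.

If $o_1=0$, all optimal solutions have the same value of $F_2y_2+o_2\lambda_2$. By (C.11), both terms are nondecreasing in $\lambda_2$ for fixed $\theta$, so $y_2$ is again unique. Continuity follows from uniqueness and Lemma 3.2.

(b) For real $\eta$, define $c^\eta$ as follows. If $\kappa>0$, let $c^\eta(r)$ be the value of (3) with $\eta\theta_2$ added to the objective. If $\kappa=0$, let $c^\eta=\psi(a^*+(0,\eta),b^*)$.

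In both cases $(c^\eta-c)/\eta$ lies between $\theta_2^*$ and the value of $\theta_2$ at a minimizer of the perturbed problem. By compactness and the uniqueness proved in (a), this quotient tends to $\theta_2^*(r)$ as $\eta\to0$, for every nondegenerate $r$.

Add $\eta|Y_2\cap nR'|$ to both sides of (C.12), choosing each square $G$ inside $R'$ or disjoint from it. If $\kappa=0$, use the prices $(a^*,b^*)$ everywhere. If $\kappa>0$, use prices that are nearly optimal for $c^\eta$ inside $R'$, and for $c$ outside. The customers outside the squares form an arbitrarily small fraction of the total. The lower bound argument of Section C.4 gives

$$
n^{-2}\big(\text{cost}+\eta\,|Y_2\cap nR'|\big)\ge\int_{R\setminus R'}c+\int_{R'}c^\eta-o_P(1).
$$

By Theorem 3.2, it follows that

$$
\eta\,n^{-2}|Y_2\cap nR'|\ge\int_{R'}(c^\eta-c)-o_P(1).
$$

Divide by $\eta$ and let $\eta\to0$ from each side. Dominated convergence proves the first assertion.

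For the vehicle numbers, $\text{cost}+\eta sV_k$ is the cost of the same plan when $f_k$ is replaced by $f_k+\eta$. Apply Theorem 3.2 to this instance, for $|\eta|<f_k/2$. When $y_k^*$ is unique, the difference quotients of $c$ in $f_k$ are bounded and tend to $y_k^*$. The same two-sided argument completes the proof. ∎

### C.7. Proof of Proposition 4.1

The distance $r$ is nondegenerate, because $c_2(r)<c_1(r)$ when $T_2=\infty$. By Theorem 3.4(a), $\theta_2^*=0$ whenever $c(r)=c_1(r)$.

Since $\lambda_1+\lambda_2\ge\beta$ and $o_1\le o_2$, every feasible solution of (3) costs at least

$$
c_1(r)-F_1\theta_2/Q_1+F_2y_2. \tag{C.13}
$$

Hence $\theta_2^*>0$ if and only if $c(r)<c_1(r)$. The value $c(r)$ is continuous and nonincreasing in $T_2$, so this inequality holds exactly for $T_2$ above some threshold $T^*$.

If $D_2>0$, Lemma 3.1 gives $y_2\ge\theta_2/(4D_2)$. By (C.13), $c(r)=c_1(r)$ whenever $D_2\le F_2Q_1/(4F_1)$. Thus $T^*>2\kappa r$.

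At $T_2=T^z$ the two pure profiles have equal costs, and by uniqueness neither is optimal. Thus $T^*<T^z$.

At $T_2=T^*$ we have $\theta_2^*=0$, and (C.13) forces $y_2=0$. Lemma 3.2 gives the limits as $T_2\downarrow T^*$.

Finally, let $o_1=0$ and $D_2>0$. A profile then costs less than $c_1(r)$ exactly when $\theta_2>0$ and

$$
F_2\max\Big\{\frac1{Q_2},\frac{\lambda_2/\theta_2+h}{D_2}\Big\}+o_2\frac{\lambda_2}{\theta_2}<c_1(r).
$$

Such a profile exists if and only if this inequality holds with $\alpha$ in place of $\lambda_2/\theta_2$. By assumption $F_2/Q_2+o_2\alpha<c_1(r)$, and solving for $D_2$ gives the formula. ∎

### C.8. Proof of Proposition 4.2

Let $r=\|x\|$ for a uniform point $x\in R$, and let $\bar r=\mathbb Er$. Each $c_k$ is affine, nonnegative and nondecreasing. So the left side equals $|R|\,z(\bar r)$, and $z(r)\ge z(\bar r)\min\{r/\bar r,1\}$.

In the Manhattan norm, $r$ is the sum of uniform variables on $[0,W/2]$ and $[0,L]$. The mean absolute deviation of each is half its mean. Hence $\mathbb E|r-\bar r|\le\bar r/2$ and $\mathbb E\min\{r,\bar r\}\ge3\bar r/4$, which proves the first inequality.

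Merging all classes other than $k$ shows that every profile has $\lambda_k\ge\alpha\theta_k$. Therefore $c(r)\ge\min_k\big(F_k(r)/Q_k+o_k\alpha\big)\ge(\alpha/\beta)\,z(r)$, which proves the second. ∎
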